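# Minimax Regret Exponents for Reinforcement Learning with Continuous Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $T$ episodes of $H$ steps in a Markov decision process with actions in $[0,1]^d$ and an arbitrary state space. It is given a policy class $\Pi$ that contains an optimal policy, and it knows only that the transitions are $\beta$-Hölder in the action. For Lipschitz transitions, the standard reduction to bandits gives regret of order $T^{(dH+1)/(dH+2)}$. We show that the horizon can be removed from the exponent. For every $H$ and every $\beta>0$, the minimax regret is $T^{\frac{\beta+d}{2\beta+d}}(\log|\Pi|)^{\frac{\beta}{2\beta+d}}$ up to a factor $(\log T)^{O(H)}$, which is the rate of a single decision. Our algorithm explores by switching between its own candidate policies within an episode, and evaluates them by sparse-grid interpolation on the actions they propose. We also prove that the requirement on $\Pi$ cannot be dropped: against an arbitrary class, a further factor $\exp(c\sqrt{\log T})$ is unavoidable.

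## 1 INTRODUCTION

In many sequential decision problems the action is a real vector, such as a dose, a price or a torque, while the state is too complex to model. A clinician who adjusts a dose over a few visits may have a family of sensible dosing rules, and may trust that similar doses have similar effects, without having any useful notion of distance between patient records. We ask how much reward must be lost in order to find the best rule from this knowledge alone.

For a single decision with Lipschitz rewards, the answer is known. With $d$-dimensional actions and a policy class $\Pi$, the regret is of order $T^{\frac{d+1}{d+2}}(\log|\Pi|)^{\frac1{d+2}}$ (Krishnamurthy et al., 2020), and the exponent of $T$ is optimal (Kleinberg, 2004). The same method applies to $H$ decisions: round each action to a grid and run EXP4 (Auer et al., 2002) on whole trajectories. However, a trajectory is then informative about a policy only if all $H$ rounded actions match, and the exponent becomes $\frac{dH+1}{dH+2}$. Kallus and Uehara (2020) meet the same phenomenon in off-policy evaluation, where they call it the curse of horizon in rate.

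To our knowledge, it was not known whether this deterioration of the regret is necessary. Better estimation alone cannot recover the bandit exponent. Even if every policy could be evaluated from $n$ uniformly explored episodes at the one-step rate $n^{-\beta/(2\beta+d)}$, exploring and then committing would give the exponent $\frac{2\beta+d}{3\beta+d}$. This paper shows that, when $\Pi$ contains an optimal policy, the optimal exponent is $\frac{\beta+d}{2\beta+d}$ for every horizon. For ten scalar decisions with Lipschitz transitions, it is $2/3$ in place of $11/12$.

We make three contributions. First, we introduce a family of exploration strategies, called plans, that switch between candidate policies during an episode. We show that the cost of any plan can be charged to an ordinary experts problem. Second, we construct a sparse-grid estimator that needs only data collected by plans. Together, these give the regret bound for every smoothness $\beta>0$. Third, we prove two lower bounds. One matches the exponents of $T$ and $\log|\Pi|$. The other shows that the upper bound is false for arbitrary policy classes.

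### 1.1 Related Work

Regret with continuous actions was first studied for bandits, with Lipschitz rewards (Kleinberg, 2004) and later with higher-order Hölder rewards (Liu et al., 2021). The closest work to ours is that of Krishnamurthy et al. (2020), who allow arbitrary contexts and compete with a policy class. Their Lipschitz result corresponds to $H=1$ and $\beta=1$.

For Markov decision processes, existing guarantees with continuous actions rely on further structure. Song and Sun (2019), Sinclair et al. (2019) and Maran et al. (2024) assume regularity in both state and action, and their exponents involve the dimension of the state. Bennett et al. (2024) assume smoothness in the action together with a low-rank model. Kallus and Uehara (2020) remove the horizon from the rate of off-policy evaluation, given sufficiently accurate estimates of marginal density ratios and $Q$-functions. We use none of these assumptions. In exchange, our bound has a factor exponential in $H$. Such a factor is unavoidable for general policy search even with finitely many actions (Kearns et al., 1999; Krishnamurthy et al., 2016; Jia et al., 2023).

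Several of our tools are classical. Truncating a product of multiscale expansions by total level is the sparse-grid construction of Smolyak (1963). Our local designs are a capped version of those of Kiefer and Wolfowitz (1960), and we combine signed estimators with forced exploration as in linear bandits (Bubeck et al., 2012). Comparing policies one suffix at a time is familiar from Kakade and Langford (2002) and Bagnell et al. (2003). Our second lower bound hides the best policy behind a low-dimensional approximation of an indicator, as Du et al. (2020) and Lattimore et al. (2020) do for misspecified linear models.

## 2 BACKGROUND

This section sets out the model, the two assumptions, and the notation for changing policy within an episode.

### 2.1 Policies and regret

An episode starts from a random state $S_1$. At each step $t=1,\dots,H$, the learner observes $S_t$, chooses $A_t\in[0,1]^d$, and moves to $S_{t+1}\sim P_t(\cdot\mid S_t,A_t)$. It finally observes the reward $Y=r(S_{H+1})\in[0,1]$. The state spaces are arbitrary measurable spaces, disjoint across steps. The initial law, the transitions and $r$ are unknown. Intermediate rewards can be accumulated in the state.

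A policy $\pi$ is a measurable map from states to actions. We write $V_t^\pi(s)$ for the expected reward of following $\pi$ from $S_t=s$, and $V^\pi=\mathbb E[V_1^\pi(S_1)]$. The learner is given a finite class $\Pi$ with $|\Pi|\ge2$, but is free to play any actions.

**Definition 2.1 (Regret).** If $Y_n$ is the reward of episode $n$,
$$R_T=T\max_{\pi\in\Pi}V^\pi-\mathbb E\sum_{n=1}^TY_n .$$

### 2.2 Structural assumptions

We call $F:[0,1]^d\to\mathbb R$ *$(\beta,L)$-smooth* if, for each $a_0$, some polynomial $Q$ of degree less than $\beta$ satisfies $|F(a)-Q(a)|\le L\|a-a_0\|_\infty^\beta$ for all $a$.

**Assumption 1 (Smoothness in the action).** For all $t$ and $s$, and all measurable $g$ with $|g|\le1$, the function $a\mapsto\int g\,dP_t(\cdot\mid s,a)$ is $(\beta,L)$-smooth.

For $\beta\le1$, this is Hölder continuity in total variation. It holds with $\beta=1$ when $S_{t+1}$ is $f(S_t,A_t)$ plus standard Gaussian noise, where $f$ is uniformly Lipschitz in the action and arbitrary in the state. Some noise is needed, since a state that records the past actions exactly turns the episode into a bandit of dimension $dH$.

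**Assumption 2 (Dominant policy).** There are $\pi^\star\in\Pi$ and $\zeta\ge0$ such that $V_t^{\pi^\star}(s)\ge V_t^\pi(s)-\zeta$ for all $\pi\in\Pi$, all $t$ and all $s$.

Assumption 2 holds with $\zeta=0$ if $\Pi$ contains a policy that is optimal from every state. This is the case for the greedy policies of any class that contains the optimal $Q$-function. The learner does not need to know $\zeta$.

### 2.3 Switching between policies

Write $o=(s_1,\dots,s_H)$ for a sequence of states and $O$ for the observed one. For $y\in\Pi^H$, let $\mathbb E_y$ denote expectation when the action at step $t$ is $y_t(S_t)$.

**Definition 2.2 (Kernels).** A *kernel* $\kappa$ is a bounded measurable family of signed measures $\kappa^o$ on $\Pi^H$. Its value is
$$V(\kappa)=\sum_{y\in\Pi^H}\mathbb E_y[\kappa^O(y)\,Y].$$
It is *causal* if every $\kappa^o$ is a probability vector and, for each $u$, the law of the first $u$ coordinates depends on $o$ only through $s_{1:u}$.

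A causal kernel can be executed: at step $u$, draw $y_u$ from its conditional law given $y_{1:u-1}$, and play $y_u(S_u)$. Multiplying these conditional probabilities shows that, under this execution,
$$\mathbb E[f(y,O,Y)]=\sum_{y}\mathbb E_y[\kappa^O(y)f(y,O,Y)].\tag{1}$$
In particular, $V(\kappa)$ is the expected reward. From now on we omit the superscript $o$. Identities and inequalities between kernels hold for every $o$.

## 3 EXPLORATION BY COPYING AND RESAMPLING

Fix a probability vector $p$ on $\Pi$ with full support, which will be the learner's current weights. We first describe strategies whose cost can be controlled, and then show that they collect enough information.

**Definition 3.1 (Plan).** A *plan* for $p$ is a kernel $\lambda$ of probability vectors such that, for $X\sim\lambda$:

1. every $X_t$ has law $p$;
2. for all $u\le t$, the law of $(X_1,\dots,X_u,X_t)$ depends on $o$ only through $s_{1:u}$.

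A plan is causal. The simplest one, $\lambda_0$, draws a single policy from $p$ and keeps it throughout. The second condition ensures that the early steps remain causal after conditioning on the policy used at a later step.

Define the *copy* operation by $(C_\tau x)_u=x_{\min(u,\tau)}$, and let $C_\tau\lambda$ be the law of $C_\tau X$. Let $\mathcal I$ be the set of pairs $(t,\tau)\in\{1,\dots,H\}^2$ with $\tau\in\{t-1,t\}$. For such a pair, let $\lambda_{t,\tau,\pi}$ be the law of $C_\tau X$ given $X_t=\pi$. The *score* of $\pi$ is
$$G_\lambda(\pi)=\sum_{(t,\tau)\in\mathcal I}(-1)^{t-\tau}V(\lambda_{t,\tau,\pi}).\tag{2}$$
This is the value of $\pi$ plus, for each later step, the gain from letting $\pi$ take over from the previous policy.

**Lemma 3.1 (Score identity).** *Let $\lambda$ be a plan for $p$. The kernels $\lambda_{t,\tau,\pi}$ are causal, and $\sum_\pi p(\pi)G_\lambda(\pi)=V(\lambda)$. Under Assumption 2, $G_\lambda(\pi^\star)\ge V^{\pi^\star}-(H-1)\zeta$.*

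Low regret for the scores therefore implies low regret for the executed plan, however often it switches.

To estimate the scores, we interpolate the action of one policy from the actions of the others. A fixed grid is unsuitable, because its points may be poor actions. Let $m$ be the dimension of the space of polynomials of degree less than $\beta$ in $d$ variables. Fix an integer $K\ge1$ and put $\theta=1/(2K+2)$.

**Lemma 3.2 (Interpolation on proposed actions).** *Let $q$ be a probability vector on $\Pi$ and $s$ a state. There are signed measures $I_j(x,\cdot)$ on $\Pi$, for $j\ge0$ and $x\in\operatorname{supp}q$, such that:*

1. *$\sum_y|I_j(x,y)|\le\sqrt m$, and every $(\beta,L)$-smooth $F$ satisfies*
$$\Big|F(x(s))-\sum_yI_j(x,y)F(y(s))\Big|\le\sqrt m\,L\,2^{-\beta j}.$$

*Put $D_j=I_j-I_{j-1}$, with $I_{-1}=0$. For each $j$, the policies in $\operatorname{supp}q$ can be given labels in a fixed set $\mathcal C_j$ of size $2^{dj}(K+2)^2$. Each label $c$ of mass $q(c)>0$ has probability vectors $\nu_c,\tilde\nu_c$ and a function $w_c\ge1$ on $\Pi$ such that:*

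2. *$|D_j(x,\cdot)|\le\nu_cw_c$ whenever $x$ has label $c$, and $\sum_y\nu_c(y)w_c(y)^2\le4m^2$;*
3. *$\sum_cq(c)\tilde\nu_c=q$;*
4. *either $\tilde\nu_c\ge\theta\nu_c$, or $q(c)\le2^{-K}$.*

We apply this lemma along a trajectory. Fix $J\ge0$, and let $\mathcal J$ be the set of $j\in\{0,1,\dots\}^H$ with $|j|:=\sum_uj_u\le J$. Given a plan $\lambda$, an index $j\in\mathcal J$ and $Z\sim\lambda$, define labels $c_1,\dots,c_H$ recursively. At step $u$, use Lemma 3.2 with the state $s_u$, the level $j_u$ and
$$q=\text{the law of }Z_u\text{ given }c_{1:u-1},$$
and let $c_u$ be the label of $Z_u$. Denote the resulting objects by $\nu_{c_{1:u}}$, $\tilde\nu_{c_{1:u}}$ and $w_{c_{1:u}}$, and write $D^j_u(Z,\cdot)$ for $D_{j_u}(Z_u,\cdot)$. By causality and induction, everything at step $u$ depends only on $(j_{1:u},s_{1:u},Z_{1:u})$.

This construction has two uses. The *resampled* kernel $R_j\lambda$ draws $Z\sim\lambda$ and then draws $y_u\sim\tilde\nu_{c_{1:u}}$ independently over $u$. The *sparse-grid operator* is
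$$\mathsf S_\lambda(z,y)=\sum_{j\in\mathcal J}\prod_{u=1}^HD_u^j(z,y_u).\tag{3}$$
For a kernel $\kappa$ with $\operatorname{supp}\kappa\subseteq\operatorname{supp}\lambda$, we put $(\kappa\mathsf S_\lambda)(y)=\sum_z\kappa(z)\mathsf S_\lambda(z,y)$.

**Lemma 3.3 (Closure).** *If $\lambda$ is a plan for $p$, so are $C_\tau\lambda$ and $R_j\lambda$. Mixtures of plans for $p$ with fixed weights are plans for $p$.*

Appendix B proves these three lemmas. Estimating the scores of $\lambda$ will require data from the plans $R_jC_\tau\lambda$. Those plans have a cost too, so their scores must be estimated in turn. We close this recursion with geometric weights. For $0\le i<K$, put
$$\lambda_{i+1}=\frac1{H|\mathcal J|}\sum_{\tau=1}^H\sum_{j\in\mathcal J}R_jC_\tau\lambda_i,\qquad \omega_i=2^{-i-1},\tag{4}$$
and let $\omega_K=2^{-K}$. Our target is $G=\sum_{i<K}\omega_iG_{\lambda_i}$. We approximate $G(\pi)$ by the value of
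$$\sigma_\pi=\sum_{i<K}\omega_i\sum_{(t,\tau)\in\mathcal I}(-1)^{t-\tau}\,(\lambda_i)_{t,\tau,\pi}\,\mathsf S_{C_\tau\lambda_i}.\tag{5}$$

Finally, a causal kernel $\xi$ keeps the importance weights bounded. It draws $i$ with probability $\omega_i$, draws $\tau$ and $j$ uniformly, and draws $c$ uniformly from $\prod_u\mathcal C_{j_u}$. At step $u$, it samples $y_u$ proportionally to the vector $\nu_{c_{1:u}}w_{c_{1:u}}^2$ built from $(C_\tau\lambda_i,j)$. If the prefix $c_{1:u}$ has probability zero in that construction, it samples from $p$.

> **Algorithm 1: Exponential weights with copying and resampling**
>
> **Data:** a class $\Pi$ and parameters $J,K,\eta,\gamma$. Start with $p$ uniform. In each episode:
>
> - Form $\lambda_0,\dots,\lambda_K$, $\xi$ and $(\sigma_\pi)_{\pi\in\Pi}$ from $p$.
> - Execute $\rho=(1-\gamma)\sum_{i=0}^K\omega_i\lambda_i+\gamma\xi$. Record the policies $y$, the states $O$ and the reward $Y$.
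> - For each $\pi$, compute $\hat G(\pi)=Y\,\sigma^O_\pi(y)/\rho^O(y)$.
> - Multiply $p(\pi)$ by $\exp(\eta\hat G(\pi))$ and normalize.

None of these kernels depends on the unknown transitions, and they need to be evaluated only at the observed states.

## 4 REGRET ANALYSIS

We now bound the error of the estimated scores and deduce the regret of Algorithm 1. Throughout, $C$ and $c$ denote positive constants that depend only on $(\beta,d,L)$, except where $c$ is a label. Let $L_1=\sqrt m\,(1+2^\beta)\max(L,1)$, and set
$$N=H|\mathcal J|\,2^{dJ}\big(4m^2(K+2)^2\big)^H,\qquad W=5H|\mathcal J|\,\theta^{-H},\qquad \varepsilon=2H^2|\mathcal J|\,L_1^H\,2^{-\beta J}.$$

**Lemma 4.1 (Estimated scores).** *Suppose that Assumption 1 holds and that $2^{-K}N\le\gamma\le1/2$. Conditionally on the previous episodes, for every $\pi$,*
$$|\hat G(\pi)|\le\frac{2N}\gamma,\qquad|\mathbb E\hat G(\pi)-G(\pi)|\le\varepsilon,\qquad\sum_{\pi'} p(\pi')\,\mathbb E[\hat G(\pi')^2]\le4WN .$$

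The variance grows as $2^{dJ}$, whereas a full product grid with the same bias would cost $2^{dHJ}$. Our main theorem follows.

**Theorem 1 (Regret bound).** *Let Assumptions 1 and 2 hold, and let $T\ge2$. There is a learner, given by Algorithm 1 whenever the bound is nontrivial, such that*
$$R_T\le(C\log T)^{5H/2}\;T^{\frac{\beta+d}{2\beta+d}}\,(\log|\Pi|)^{\frac\beta{2\beta+d}}+H\zeta T .$$

Appendix C proves Lemma 4.1 and Theorem 1, and specifies the parameters.

**Remark.** The proof treats each episode separately. It therefore also bounds the regret against $\pi^\star$ when an adversary changes the process between episodes, provided that both assumptions hold each time with the same $\pi^\star$. For this comparison, Assumption 2 is used only at steps $t\ge2$.

**Comparison with Krishnamurthy et al. (2020).** By the remark, Assumption 2 is unnecessary when $H=1$. Theorem 1 then recovers their adversarial Lipschitz bound up to logarithms, and extends it to every $\beta>0$. For $H\ge2$ and $\beta=1$, it replaces the exponent $\frac{dH+1}{dH+2}$, obtained by applying their method to trajectories, with $\frac{d+1}{d+2}$.

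The slack $\zeta$ allows us to treat infinite classes.

**Corollary 2 (Infinite classes).** *Let Assumption 1 hold. Suppose that $\Pi$ contains a policy that is optimal from every state, and has a $\delta$-net of size $\mathcal N\ge2$ in the supremum norm. Then some learner has*
$$R_T\le(C\log T)^{5H/2}\,T^{\frac{\beta+d}{2\beta+d}}(\log\mathcal N)^{\frac\beta{2\beta+d}}+CH^2T\delta^{\min(\beta,1)} .$$

In particular, the exponent of $T$ is unchanged for policies that are uniformly Lipschitz in a bounded, finite-dimensional parameter.

## 5 LOWER BOUNDS

The first result of this section shows that both exponents in Theorem 1 are optimal. It follows from the usual bandit construction, repeated over several initial states.

**Theorem 3 (Optimality).** *For all $H\ge1$ and all integers $1\le k\le T$, there is a class with $\log|\Pi|\le dk\log(2T)$ such that every learner has*
$$R_T\ge c\,T^{\frac{\beta+d}{2\beta+d}}\,k^{\frac\beta{2\beta+d}}$$
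*on some process that satisfies Assumption 1 and has an optimal policy in $\Pi$.*

Since Assumption 2 is not needed for $H=1$, one might suspect that it is an artefact of the proof. The second result rules this out.

**Theorem 4 (Arbitrary classes are harder).** *Let $H\ge20$. For infinitely many $T$, there is a class with $|\Pi|\le T$ such that every learner has*
$$R_T\ge T^{\frac{\beta+d}{2\beta+d}}\exp\big(c\sqrt{\log T}\big)$$
*on some finite-state process that satisfies Assumption 1.*

In this construction, many policies are nearly optimal, and each says nothing about the others. Combining their actions is informative but expensive. Appendix D proves both theorems.

## 6 DISCUSSION

We have determined the minimax regret, up to logarithmic factors at any fixed horizon, for a policy class that contains an optimal policy and transitions that are smooth in the action. The exponent is that of a single decision, whatever the state space.

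Three questions remain open. For arbitrary classes, Theorem 4 excludes a polylogarithmic overhead but does not decide whether the exponent itself increases. We have not optimized the factor $(C\log T)^{5H/2}$, which restricts the bound to horizons that are short compared with $\log T$. Lastly, Algorithm 1 manipulates vectors indexed by $\Pi^H$, so our result is statistical. An implementation through an optimization oracle would need further ideas.

# APPENDIX

The appendix has four parts:

- Appendix A: notation and conventions.
- Appendix B: the lemmas of Section 3.
- Appendix C: the upper bounds of Section 4.
- Appendix D: the lower bounds of Section 5.

## A NOTATIONS

- The letters $t,\tau,u$ index steps, $n$ indexes episodes, and $i$ indexes the plans in (4).
- The integer $J$ bounds the total resolution $|j|$. The integer $K$ bounds both the depth in (4) and the number of capped designs per cell.
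- A triple $\iota=(i,\tau,j)$ refers to the labels built from the plan $C_\tau\lambda_i$ at levels $j$.
- $P_\iota(c)$ is the probability of the label sequence $c$ in that construction. Sums over $c$ run over the sequences with $P_\iota(c)>0$.
- We write $\nu_{\iota,c}(y)=\prod_u\nu_{c_{1:u}}(y_u)$ and $w_{\iota,c}(y)=\prod_uw_{c_{1:u}}(y_u)$.

## B PLANS AND INTERPOLATION

### B.1 Proof of Lemma 3.1

The first $u$ coordinates of $C_\tau X$ are a function of $X_{1:\min(u,\tau)}$. Since $\tau\le t$, their joint law with $X_t$ depends only on $s_{1:u}$. Conditioning on $X_t=\pi$ divides by the constant $p(\pi)$. Hence $\lambda_{t,\tau,\pi}$ is causal.

Next, $\sum_\pi p(\pi)\lambda_{t,\tau,\pi}=C_\tau\lambda$. By linearity of $V$,
$$\sum_\pi p(\pi)G_\lambda(\pi)=\sum_{t=1}^HV(C_t\lambda)-\sum_{t=2}^HV(C_{t-1}\lambda)=V(C_H\lambda)=V(\lambda).$$

Finally, $V(\lambda_{1,1,\pi^\star})=V^{\pi^\star}$. For $t\ge2$, the kernels $\lambda_{t,t,\pi^\star}$ and $\lambda_{t,t-1,\pi^\star}$ have the same execution up to the arrival at $S_t$. The first then follows $\pi^\star$, and the second follows $X_{t-1}$. Their values differ by
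$$\mathbb E\big[V_t^{\pi^\star}(S_t)-V_t^{X_{t-1}}(S_t)\big]\ge-\zeta .$$
Summing over $t$ proves the last claim. ∎

### B.2 Proof of Lemma 3.2

**Choosing the designs.** Partition $[0,1]^d$ into the $2^{dj}$ dyadic cubes of level $j$. For a cube $B$ with $q\{x:x(s)\in B\}>0$, let $q_B$ be the corresponding conditional law. Consider the functions $x\mapsto Q(x(s))$ on $\operatorname{supp}q_B$, where $Q$ has degree less than $\beta$. Let $\phi$ be a vector whose coordinates form a basis of this space, and let $m_B\le m$ be its dimension.

Put $M(\mu)=\sum_y\mu(y)\phi(y)\phi(y)^\top$. For $0\le k\le K$, let $\mu_{B,k}$ maximize $\det M(\mu)$ over the probability vectors $\mu\le2^kq_B$. Let $\mu_{B,K+1}$ maximize it over all probability vectors on $\operatorname{supp}q_B$. We break ties by least Euclidean norm, which makes the choices semialgebraic and hence measurable. The maxima are positive because $q_B$ is feasible. Define
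$$\ell_{B,k}(x)=\phi(x)^\top M(\mu_{B,k})^{-1}\phi(x).$$
Taking a trace gives $\sum_y\mu_{B,k}(y)\ell_{B,k}(y)=m_B$. Since the space contains the constants, the Cauchy–Schwarz inequality gives $\ell_{B,k}\ge1$.

Differentiating $\log\det M$ from $\mu_{B,k}$ towards any feasible $\mu$ yields
$$\sum_y\mu(y)\ell_{B,k}(y)\le m_B\le m.\tag{6}$$
For $k\le K$, if the set $\{\ell_{B,k}>m\}$ had $q_B$-mass at least $2^{-k}$, then $q_B$ conditioned on this set would be feasible and would violate (6). For $k=K+1$, point masses are feasible, so $\ell_{B,K+1}\le m$ everywhere.

We can therefore define $k_j(x)\in\{0,\dots,K+1\}$ as the least $k$ with $\ell_{B,k}(x)\le m$, where $B$ contains $x(s)$. It satisfies
$$q_B(k_j>k)\le2^{-k}\qquad(0\le k\le K).\tag{7}$$

**Proving item 1.** With $k=k_j(x)$, set
$$I_j(x,y)=\mu_{B,k}(y)\,\phi(x)^\top M(\mu_{B,k})^{-1}\phi(y),$$
and set it to zero outside $\operatorname{supp}q_B$. Then $\sum_yI_j(x,y)\phi(y)=\phi(x)$, so $I_j$ reproduces polynomials of degree less than $\beta$. By Cauchy–Schwarz,
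$$\sum_y|I_j(x,y)|\le\sqrt{\ell_{B,k}(x)}\le\sqrt m,\qquad|I_j(x,y)|\le\mu_{B,k}(y)\sqrt{m\,\ell_{B,k}(y)}.\tag{8}$$
Subtract from $F$ its approximating polynomial at $x(s)$. The remainder vanishes at $x(s)$ and has absolute value at most $L2^{-\beta j}$ on $B$. Item 1 follows from (8).

**Proving item 2.** Give $x$ the label $c=(B,k_j(x),k_{j-1}(x))$, where level $-1$ is read as level $0$. The label determines the designs $\mu,\mu'$ used for $x$ at levels $j$ and $j-1$, together with their functions $\ell,\ell'$. Put
$$\nu_c=\frac{\mu+\mu'}2,\qquad w_c=\frac{\mu\sqrt{m\ell}+\mu'\sqrt{m\ell'}}{\nu_c},$$
with $w_c=1$ where $\nu_c=0$. Then $w_c\ge1$, and (8) gives $|D_j(x,\cdot)|\le\nu_cw_c$. By Cauchy–Schwarz, $\nu_cw_c^2\le2m(\mu\ell+\mu'\ell')$, whose sum is at most $4m^2$.

**Proving items 3 and 4.** Call a label *regular* if both of its integers are at most $K$. By (7), every other label has mass at most $2^{-K}$.

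For $k\le K$, (7) also gives $q_B(k_j=k)\le2^{1-k}$. Thus $q_B(k_j=k)\,\mu_{B,k}\le2q_B$. Summing over $k$ and $B$, at each of the two levels, we obtain
$$\sum_{c\text{ regular}}q(c)\nu_c\le2(K+1)q=q/\theta .$$
The vector $q-\theta\sum_{c\text{ regular}}q(c)\nu_c$ is therefore nonnegative, with mass $1-\theta q(\text{regular})>0$. Let $\bar q$ be its normalization. Define $\tilde\nu_c=\theta\nu_c+(1-\theta)\bar q$ for regular labels, and $\tilde\nu_c=\bar q$ for the others. Then
$$\sum_cq(c)\tilde\nu_c=\theta\sum_{c\text{ regular}}q(c)\nu_c+\big(1-\theta q(\text{regular})\big)\bar q=q,$$
and item 4 holds by construction. ∎

### B.3 Proof of Lemma 3.3

The conditions of Definition 3.1 are preserved by mixtures with fixed weights. They hold for $C_\tau\lambda$ because the relevant tuple is a function of $(X_{1:\min(u,\tau)},X_{\min(t,\tau)})$.

Now draw $(Z,c,y)$ as in the definition of $R_j\lambda$. The tuple $y_{1:u}$ is generated from $Z_{1:u}$ by a rule that involves only $s_{1:u}$. This proves the second condition for $u=t$.

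By item 3 of Lemma 3.2, $y_t$ and $Z_t$ have the same conditional law given $c_{1:t-1}$. In particular, $y_t$ has law $p$. For $u<t$, the tuple $y_{1:u}$ is independent of $(Z_t,y_t)$ given $c_{1:t-1}$. Hence $(y_{1:u},y_t)$ has the same law as $(y_{1:u},Z_t)$. The latter is generated from $(Z_{1:u},Z_t)$ by a rule that involves only $s_{1:u}$. Since $\lambda$ is a plan, its law depends only on $s_{1:u}$. ∎

## C REGRET ANALYSIS

### C.1 Proof of Lemma 4.1

We bound the range, the second moment and the bias in turn. Define the nonnegative kernels
$$e=\sum_{i<K}\omega_i\sum_{\tau,j,c}\nu_{\iota,c}\,w_{\iota,c}^2,\qquad \bar\nu=\sum_{i<K}\omega_i\sum_{\tau,j,c}P_\iota(c)\,\nu_{\iota,c}.$$

**Bounding the range.** For each $j\in\mathcal J$, there are at most $2^{dJ}(K+2)^{2H}$ label sequences. Each normalizing constant used by $\xi$ is at most $4m^2$. Therefore
$$e\le N\xi\le N\rho/\gamma.\tag{9}$$
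Let $P_\iota(c\mid t,\pi)$ be the probability that $C_\tau X$ has labels $c$, where $X\sim\lambda_i$ is conditioned on $X_t=\pi$. By (3), (5) and item 2 of Lemma 3.2,
$$|\sigma_\pi|\le\sum_{i<K}\omega_i\sum_{(t,\tau)\in\mathcal I}\sum_{j,c}P_\iota(c\mid t,\pi)\,\nu_{\iota,c}\,w_{\iota,c}.\tag{10}$$
Each $\tau$ occurs at most twice in $\mathcal I$, and $w_{\iota,c}\ge1$. Hence $|\sigma_\pi|\le2e\le2N\rho/\gamma$, which is the first claim. In particular, $\sigma_\pi$ vanishes wherever $\rho$ does, so (1) gives $\mathbb E\hat G(\pi)=V(\sigma_\pi)$.

**Bounding the second moment.** Applying Cauchy–Schwarz to (10) gives
$$\sigma_\pi^2\le2e\sum_{i<K}\omega_i\sum_{(t,\tau)\in\mathcal I}\sum_{j,c}P_\iota(c\mid t,\pi)\,\nu_{\iota,c}.$$
Since $X_t$ has law $p$, we have $\sum_\pi p(\pi)P_\iota(c\mid t,\pi)=P_\iota(c)$. Consequently,
$$\sum_\pi p(\pi)\sigma_\pi^2\le4e\bar\nu.\tag{11}$$

We next compare $\bar\nu$ with $\rho$. Call a label sequence *good* if $\tilde\nu_{c_{1:u}}\ge\theta\nu_{c_{1:u}}$ at every step. By the definition of resampling,
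$$\sum_{c\text{ good}}P_\iota(c)\nu_{\iota,c}\le\theta^{-H}R_jC_\tau\lambda_i .$$
Using (4), $\omega_i\le2\omega_{i+1}$ and $\gamma\le1/2$, the good sequences contribute to $\bar\nu$ at most
$$H|\mathcal J|\theta^{-H}\sum_{i<K}\omega_i\lambda_{i+1}\le4H|\mathcal J|\theta^{-H}\rho .$$
Every other sequence has $P_\iota(c)\le2^{-K}$, by item 4 of Lemma 3.2. By (9), these sequences contribute at most $2^{-K}e\le\rho$. Thus $\bar\nu\le W\rho$. Combining this with (1), (9) and (11), we obtain
$$\sum_\pi p(\pi)\mathbb E[\hat G(\pi)^2]\le4WN\sum_y\mathbb E_y[\xi^O(y)]=4WN .$$
The last equality is (1) for the causal kernel $\xi$.

**Bounding the bias.** Let $\lambda$ be a plan, and let $\kappa$ be a causal kernel with $\operatorname{supp}\kappa\subseteq\operatorname{supp}\lambda$. We claim that
$$|V(\kappa)-V(\kappa\mathsf S_\lambda)|\le H|\mathcal J|\,L_1^H\,2^{-\beta J}.\tag{12}$$

For fixed $j_{1:u-1}$, the law $q$ used at step $u$ does not depend on $j_u$. The differences at that step therefore telescope when summed over $j_u$. Applying this one coordinate at a time gives
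$$\delta_z-\mathsf S_\lambda(z,\cdot)=\sum_{u=1}^H\ \sum_{|j_{1:u-1}|\le J}D_1^j\otimes\dots\otimes D_{u-1}^j\otimes\big(\delta_{z_u}-I_{J-|j_{1:u-1}|}(z_u,\cdot)\big)\otimes\delta_{z_{u+1:H}}.\tag{13}$$
There are at most $H|\mathcal J|$ terms. Each is a product $\bigotimes_tM_t$ of signed measures on $\Pi$, where $M_t$ depends only on $(z_{1:t},s_{1:t})$.

After integration against $\kappa$, the value of one such term is $\mathbb E[g_1(S_1)]$, where $g_{H+1}=r$ and
$$g_t(s_{1:t},z_{1:t-1})=\sum_{z_t}\kappa(z_t\mid z_{1:t-1},s_{1:t})\sum_{y\in\Pi}M_t(y)F(y(s_t)),$$
$$F(a)=\int g_{t+1}\big((s_{1:t},s'),z_{1:t}\big)\,P_t(ds'\mid s_t,a).$$
The integrand does not depend on $a$. By Assumption 1, $F$ is $(\beta,L\|g_{t+1}\|_\infty)$-smooth. Item 1 of Lemma 3.2 then bounds $\|g_t\|_\infty$ by $\|g_{t+1}\|_\infty$ times:

- $1$, when $M_t=\delta_{z_t}$;
- $L_12^{-\beta k}$, when $M_t=\delta_{z_t}-I_k(z_t,\cdot)$;
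- $L_12^{-\beta k}$, when $M_t=D_k(z_t,\cdot)$.

In the last case we use the bound on $\sum_y|I_0|$ if $k=0$, and the errors of $I_k$ and $I_{k-1}$ if $k\ge1$. The levels in each term of (13) add up to $J$. Each term therefore has absolute value at most $L_1^H2^{-\beta J}$, which proves (12).

By Lemmas 3.1 and 3.3, (12) applies to the kernel $(\lambda_i)_{t,\tau,\pi}$ and the plan $C_\tau\lambda_i$. Since $|\mathcal I|\le2H$ and $\sum_i\omega_i=1$, we conclude that $|V(\sigma_\pi)-G(\pi)|\le\varepsilon$. ∎

### C.2 Proof of Theorem 1

**Choosing the parameters.** The bound is trivial if $T<\log|\Pi|$. Otherwise, take
$$K=\lceil\log_2T\rceil,\qquad J=\Big\lfloor\frac{\log_2(T/\log|\Pi|)}{2\beta+d}\Big\rfloor,\qquad\eta=\sqrt{\frac{\log|\Pi|}{6WNT}},\qquad\gamma=2\eta N .$$
We will show that
$$R_T\le\frac{\log|\Pi|}\eta+6\eta WNT+2\varepsilon T+1+H\zeta T.\tag{14}$$
If $\gamma>1/2$, the second term exceeds $T$. If $\gamma<2^{-K}N$, then $1/\eta>2T$ and the first term exceeds $T$. In either case, every learner satisfies (14). We may therefore assume the conditions of Lemma 4.1.

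**Reducing to the scores.** Fix an episode. Rewards lie in $[0,1]$, so $V(\rho)\ge\sum_{i<K}\omega_iV(\lambda_i)-\gamma$. Assumption 2 gives $\max_\pi V^\pi\le V^{\pi^\star}+\zeta$. Applying Lemma 3.1 to each $\lambda_i$ yields
$$\max_\pi V^\pi-V(\rho)\le G(\pi^\star)-\sum_\pi p(\pi)G(\pi)+\gamma+2^{-K}+H\zeta.\tag{15}$$

**Summing over episodes.** Lemma 4.1 gives $|\eta\hat G_n|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\eta\sum_n\hat G_n(\pi^\star)-\log|\Pi|\le\sum_n\log\sum_\pi p_n(\pi)e^{\eta\hat G_n(\pi)}\le\sum_n\sum_\pi p_n(\pi)\big(\eta\hat G_n(\pi)+\eta^2\hat G_n(\pi)^2\big).$$
Taking expectations and using Lemma 4.1 again, we get
$$\mathbb E\sum_n\Big(G_n(\pi^\star)-\sum_\pi p_n(\pi)G_n(\pi)\Big)\le\frac{\log|\Pi|}\eta+4\eta WNT+2\varepsilon T .$$
Together with (15), this proves (14).

**Evaluating the bound.** We have $J\le K$, so $|\mathcal J|\le(K+1)^H$. Therefore
$$WN\le(C\log T)^{5H}2^{dJ},\qquad\varepsilon\le(C\log T)^H2^{-\beta J}.$$
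The first two terms of (14) sum to $2\sqrt{6WNT\log|\Pi|}$. By the choice of $J$, both $\sqrt{2^{dJ}T\log|\Pi|}$ and $T2^{-\beta J}$ are at most $2^\beta T^{\frac{\beta+d}{2\beta+d}}(\log|\Pi|)^{\frac\beta{2\beta+d}}$. The theorem follows. ∎

### C.3 Proof of Corollary 2

Let $F$ be $(\beta,L)$-smooth with $|F|\le1$. Its approximating polynomials are bounded by $1+L$ on the cube, so their gradients are bounded by a constant. Hence $|F(a)-F(a_0)|\le C\|a-a_0\|_\infty^{\min(\beta,1)}$.

Let $\pi$ be an element of the net within $\delta$ of the optimal policy. Apply the preceding inequality to the integral of the optimal value function at step $t+1$. Backward induction shows that $V_t^\pi(s)$ is within $\zeta=CH\delta^{\min(\beta,1)}$ of the optimal value, for all $t$ and $s$. The net thus satisfies Assumption 2. Apply Theorem 1 to the net, and add $\zeta T$ to compare with the optimal policy. ∎

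## D LOWER BOUNDS

The auxiliary notation of this appendix is local to it. Fix a $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$, with $\psi(0)=1$. Divide $[0,1]^d$ into $b^d$ equal cells with centres $z_v$, and put $\psi_{b,v}(a)=\psi(b(a-z_v))$.

Sums of integer translates of $\psi$ with bounded coefficients have uniformly bounded derivatives of each order. Taylor's theorem and rescaling therefore give a constant $c_0\in(0,1/8]$ such that
$$c_0b^{-\beta}\sum_v\alpha_v\psi_{b,v}\ \text{ is }(\beta,L)\text{-smooth whenever }\max_v|\alpha_v|\le2.\tag{16}$$

### D.1 Proof of Theorem 3

Let $b=\lceil(T/k)^{1/(2\beta+d)}\rceil+1$ and $\Delta=c_0b^{-\beta}$. The initial state is uniform on $\{1,\dots,k\}$, and each initial state $s$ has an unknown cell $x_s$. Action $a$ leads to state $1$ with probability $\frac12+\Delta\psi_{b,x_s}(a)$, and to state $0$ otherwise. This bit is preserved until the end and is the reward.

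Let $\Pi$ consist of the policies that map initial states to cell centres and play a fixed action afterwards. Then $\log|\Pi|=dk\log b\le dk\log(2T)$. The class contains an optimal policy, and (16) gives Assumption 1.

Draw the cells $x_s$ independently and uniformly. Fix $s$ and condition on the other cells. Let $\mathbb P_v$ be the law of the interaction when $x_s=v$, and let $\mathbb P_0$ be its law when the bump at $s$ is removed. Let $a_n$ be the action that the learner would choose if episode $n$ started at $s$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{4\Delta^2}k\sum_{n=1}^T\mathbb P_0(a_n\in v).$$
The average over $v$ is at most $4\Delta^2T/(kb^d)\le4c_0^2$. By Pinsker's inequality, the average of $\mathbb P_v(a_n\in v)$ is at most $b^{-d}+\sqrt2c_0\le3/4$. An action outside the cell $x_s$ loses $\Delta$. The average regret is therefore at least $T\Delta/4$, which has the stated order. ∎

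### D.2 Proof of Theorem 4

It suffices to treat $H=20$, since extra steps can preserve the reward. We first work with hidden states, and make them observable at the end. For a large integer $k$, set
$$\ell=2^{kd},\quad g=\lceil k\beta\rceil,\quad Q=(3\ell)^{g+2},\quad b=2^{C_1k^2},\quad M=\ell b^d,\quad h=c_0b^{-\beta}.$$
Since $\log Q=O(k^2)$, we can fix an integer $C_1$ such that $Q^2\le b^d/4$ and $Q^52^{k\beta}h\le1$.

**Building a hypergraph.** Take three vertex classes of size $b^d$ and the union of $\ell$ independent uniform perfect matchings by triples. This gives $M$ edges, counted with multiplicity, and every vertex has degree $\ell$.

Explore from an edge $x$, whose three vertices form layer $0$. For $i=1,\dots,g$, expose the remaining edges through the vertices of layer $i-1$. The other two vertices of these edges form layer $i$. Call $x$ *tree-like* if no vertex is encountered twice.

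At most $Q$ vertices are exposed. Until the first repetition, each one repeats an earlier vertex with probability at most $Q/(b^d-Q)$. Thus $x$ is tree-like with probability at least $1/2$. Fix a hypergraph whose set $\mathcal X$ of tree-like edges has size at least $M/2$.

For $x\in\mathcal X$, let $u_x(v)=\frac13(-\frac12)^i$ on layer $i\le g$, and let $u_x(v)=0$ elsewhere. For an edge $e$, put
$$r_x(e)=\mathbf 1\{e=x\}-\sum_{v\in e}u_x(v).$$
This residual vanishes on $x$ and on all exposed edges. No other edge meets a layer below $g$. Hence $|r_x|\le2^{-g}\le2^{-k\beta}$. Counting paths shows that a fixed vertex has $u_x(v)\ne0$, and a fixed edge has $r_x(e)\ne0$, for at most $Q$ choices of $x$.

**Defining the processes.** Divide the episode into five blocks of four steps. In the first three steps of a block, identify the $b^d$ cells with the corresponding vertex class. In the fourth, identify the $(2^kb)^d=M$ cells of a finer grid with the edges.

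At a vertex step, an action $a$ in cell $v$ emits the symbol $v$ with probability $h\psi_{b,v}(a)$. At an edge step, an action in cell $e$ emits $e$ with probability $2^{-k\beta}h\psi_{2^kb,e}(a)$. Otherwise the symbol is blank. The hidden state is the list of symbols so far.

For the symbols $(v_1,v_2,v_3,e)$ of one block, define
$$\varphi_x=u_x(v_1)+u_x(v_2)+u_x(v_3)+2^{k\beta}r_x(e),$$
where blanks contribute zero. Then $|\varphi_x|\le2$. Say that a block *matches* if its symbols are an edge together with its three vertices.

The terminal state is a Bernoulli reward. In the null process, its mean is $\frac13+\frac1{30}\#\{\text{matching blocks}\}$. In the process indexed by $\mathbf x\in\mathcal X^5$, we add $\frac1{400}\prod_{i=1}^5\varphi_{x_i}$, where the $i$-th factor is evaluated on block $i$. All means lie in $[\frac14,\frac34]$, and (16) gives Assumption 1.

Let $\Pi$ contain one policy for each $\mathbf x\in\mathcal X^5$. It ignores the state and, in block $i$, plays the centres corresponding to the edge $x_i$ and its vertices.

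**Computing the mean rewards.** Fix an action sequence $\mathbf a$. In block $i$, let $(v_1,v_2,v_3,e)$ now denote the cells played, and let $\psi_1,\dots,\psi_4$ be the values of their bumps. Put $\delta_i=1-\psi_1\psi_2\psi_3\psi_4$ if $v_1,v_2,v_3$ are the vertices of $e$, and $\delta_i=1$ otherwise. Let $\delta=\sum_i\delta_i$. The mean reward under the null process is
$$f_0(\mathbf a)=f_{\max}-\chi\,\delta(\mathbf a),\qquad\chi=2^{-k\beta}h^4/30,\qquad f_{\max}=\tfrac13+5\chi .$$
The mean of $\varphi_x$ in block $i$ is $F_x=h\big[\sum_{l=1}^3\psi_lu_x(v_l)+\psi_4r_x(e)\big]$. We have $|F_x|\le2h$. By the definition of $r_x$, we also have
$$|F_x|\le h\Big[\mathbf 1\{e=x\}+\delta_i\Big(\sum_{l=1}^3|u_x(v_l)|+|r_x(e)|\Big)\Big].$$
The average of $F_x^2$ over $\mathcal X$ is therefore at most $Ch^2(1+Q\delta_i)/M$.

Given $\mathbf a$, the blocks are independent, so the mean reward of process $\mathbf x$ is $f_{\mathbf x}=f_0+\frac1{400}\prod_iF_{x_i}$. With $\Delta=h^5/400$, it follows that $|f_{\mathbf x}-f_0|\le32\Delta$ and, for an absolute constant $C_2$,
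$$\operatorname*{avg}_{\mathbf x\in\mathcal X^5}\,(f_{\mathbf x}-f_0)^2(\mathbf a)\le\frac{C_2\Delta^2}{M^5}\big(1+Q^5\delta(\mathbf a)\big).\tag{17}$$
Every policy in $\Pi$ has value $f_{\max}$ under the null process. The policy $\mathbf x$ has value $f_{\max}+\Delta$ under process $\mathbf x$.

**Bounding the regret.** Let $T=\lfloor c_2M^5/\Delta^2\rfloor$ for a small constant $c_2$. With hidden states, the learner in effect chooses a sequence $\mathbf a_n$ in each episode and observes only the reward. We show that its regret is at least $\Delta T/2$ on one of the processes.

Suppose that its regret under the null process is at most $\Delta T$, since otherwise we are done. Then $\mathbb E_0\sum_n\delta(\mathbf a_n)\le\Delta T/\chi$. Our choice of $C_1$ gives $Q^5\Delta/\chi\le1$. Hence (17) yields
$$\operatorname*{avg}_{\mathbf x}\ \mathbb E_0\sum_n(f_{\mathbf x}-f_0)^2(\mathbf a_n)\le\frac{2C_2\Delta^2T}{M^5}\le2C_2c_2.\tag{18}$$
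The divergence between Bernoulli laws with means in $[\frac14,\frac34]$ is at most six times the squared difference of the means. By the chain rule and Pinsker's inequality, we can choose $c_2$ so that $\operatorname{avg}_{\mathbf x}\mathrm{TV}(\mathbb P_0,\mathbb P_{\mathbf x})\le1/128$.

Put $U_{\mathbf x}=\sum_n|f_{\mathbf x}-f_0|(\mathbf a_n)$, which lies in $[0,32\Delta T]$. By (18) and Cauchy–Schwarz, for large $k$,
$$\operatorname*{avg}_{\mathbf x}\mathbb E_0U_{\mathbf x}\le\Delta T\sqrt{2C_2/M^5}\le\Delta T/4 .$$
Changing measure gives $\operatorname{avg}_{\mathbf x}\mathbb E_{\mathbf x}U_{\mathbf x}\le\Delta T/2$. The regret under process $\mathbf x$ is at least $\Delta T-\mathbb E_{\mathbf x}U_{\mathbf x}$, so its average is at least $\Delta T/2$.

**Making the states observable.** We use a random encoding of the states, as in Jia et al. (2023). At each step $2,\dots,H$, take a finite set of tags and partition it uniformly at random into classes of size $n_0$, one for each possible list of symbols. The observed state is a uniform tag from the class of the current list. For every partition, this is a fully observed Markov decision process that satisfies Assumption 1, and the values of the policies in $\Pi$ are unchanged.

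At each visit, an earlier tag recurs with probability at most $T/n_0$. Otherwise, by symmetry of the random partition, the tag is uniform among the unseen tags, whatever its class. Averaged over partitions, the interaction is thus within total variation $HT^2/n_0$ of one in which the tags are drawn without replacement, independently of the process. The hidden-state bound applies to the latter. For $n_0$ large enough, some partition and some process therefore give regret at least $\Delta T/4$.

**Evaluating the bound.** We have $\Delta\asymp b^{-5\beta}$ and $T\asymp\ell^5b^{5(2\beta+d)}$. Consequently,
$$\Delta T\asymp T^{\frac{\beta+d}{2\beta+d}}\;\ell^{\frac{5\beta}{2\beta+d}}.$$
Finally, $\log T\asymp k^2$, $\log\ell\asymp k$, and $|\Pi|\le M^5\le T$ for large $k$. Letting $k$ range over the large integers proves the theorem. ∎
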